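# THE PRICE OF REFERENCE-ONLY COVERAGE: SHARP RATES FOR SINKHORN-DPO WITH A FINITE-FEATURE REFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinkhorn-DPO (SDPO) makes direct preference optimization robust through an entropic transport ball, and asks for feature coverage only under a fixed reference measure. Its known parameter error is $\sqrt{\log n/n}$ times a factor exponential in the inverse regularization $1/\epsilon$. We study how far this factor can be reduced. We assume a bounded Lipschitz cost, a reference with finitely many sign-symmetric feature values, an inactive norm constraint, and a fixed search interval for the dual multiplier. The data must give mass of order at least $r^k$ to balls of radius $r$ centered on their support. On average over the robustness radius, or at each radius if the multiplier is Lipschitz in the radius, we bound the error of SDPO by a constant times
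$$\min\Big\{n^{-1/(k+2)},\ n^{-1/2}\big(\epsilon\log(e/\epsilon)\big)^{-k/2}\Big\}.$$
An explicit example shows that no estimator does better, for every $n$ and all small $\epsilon$. Even the logarithm is sharp. The upper bound holds although the strong convexity modulus can be exponentially small. Some qualification on the radius is necessary: at a prescribed radius, four-point distributions can require $e^{\Omega(1/\epsilon)}$ samples.

## 1 INTRODUCTION

Direct preference optimization (DPO) fits a policy to pairwise comparisons with a logistic loss (Rafailov et al., 2023). Distributionally robust variants replace the average loss by its worst case near the data distribution. For log-linear policies, Xu et al. (2025) obtained an $n^{-1/4}$ parameter rate for Wasserstein and Kullback–Leibler balls, assuming that every distribution in the ball covers the feature space. Sahu & Wells (2025) later reported parametric rates under a coverage condition.

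The closest work is the Sinkhorn-DPO paper (Anonymous, 2027), which builds on the duality of Wang et al. (2026). It assumes coverage only under a reference measure $\nu$, proves strong convexity, and derives the rate $\sqrt{\log n/n}$. Its modulus contains the factor $e^{-\bar c/\epsilon}$, where $\bar c$ bounds the cost. The error bound is therefore informative only for exponentially large $n$. How much of this loss comes from the proof, and how much is the statistical price of weakening coverage?

Similar questions have been studied for entropic transport between two prescribed marginals. Stromme (2023) proved bounds polynomial in $1/\epsilon$ for Lipschitz costs, and Belomestny (2026) gave conditions for polynomial bounds on potentials. Leung et al. (2026) found joint minimax rates in $(n,\epsilon)$, up to logarithms, for the cost and the coupling density. When one marginal is finite, the cost has a parametric rate uniformly in $\epsilon$ (Groppe & Hundrieser, 2024). Transport maps then also escape the curse of dimensionality, given a regular source and atom weights bounded below (Pooladian et al., 2023). In SDPO the adversary chooses the second marginal. Its weights may be exponentially small, and some policy coordinates depend only on ratios of those weights. We show that the curse of dimensionality then returns, even for a finite reference.

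Our lower bound hides one policy coordinate in a small island of data, separated from the rest by a gap that suppresses entropic mixing. Leung et al. (2026) use gaps for the same purpose. Our upper bound replaces strong convexity by a sign argument on minimal linear dependencies among the features. This idea comes from linear programming (Rockafellar, 1969; Ekbatani et al., 2021) and is related to weight-independent bounds for weighted least squares (Stewart, 1989). We also use Stromme's device of comparing Gibbs weights across balls of radius $\epsilon$.

We obtain three results in the setting of Section 2. First, we prove matching bounds in $(n,\epsilon)$, either averaged over the radius or under a Lipschitz multiplier (Theorems 4.1 and 4.2). Second, we show that the strong convexity modulus really can be exponentially small, so sharpening it cannot give our upper bound (Proposition 3.2). Third, we show that exponential sample complexity does occur at exceptional radii (Theorem 4.5).

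## 2 PROBLEM FORMULATION

An observation $z$ consists of a prompt, two responses and a label $y\in\{0,1\}$. It lies in a complete separable metric space $(\mathcal Z,\mathsf d)$. Let $\Delta\psi(z)\in\mathbb R^d$ be the difference of the two response features. For a log-linear policy with $\theta_{\rm ref}=0$, the DPO loss is
$$\ell(z;\theta)=\phi(v(z)^\top\theta),\qquad \phi(m)=\log(1+e^{-m}),\qquad v(z)=\beta(2y-1)\Delta\psi(z).$$
We write $\sigma$ for the logistic function and $Pf=\int f\,dP$.

Fix $\Theta=\{\|\theta\|\le B\}$ and $\Lambda=[\underline\lambda,\overline\lambda]$ with $0<\underline\lambda<\overline\lambda$. For $\epsilon\in(0,1]$ and a radius $\rho$, define
$$\mathcal L_P(\theta,\lambda)=\lambda\rho+\lambda\epsilon\,\mathbb E_{x\sim P}\log\mathbb E_{z\sim\nu}\exp\Big(\frac{\ell(z;\theta)-\lambda c(x,z)}{\lambda\epsilon}\Big),\qquad F_P(\theta)=\min_{\lambda\in\Lambda}\mathcal L_P(\theta,\lambda).\tag{1}$$
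This is the objective analyzed in Section 4 of Anonymous (2027). It arises by duality from maximizing the loss over couplings $\pi$ with first marginal $P$ and $\mathbb E_\pi c+\epsilon\,\mathrm{KL}(\pi\|P\otimes\nu)\le\rho$. We take (1) as the definition, for every real $\rho$.

The target $\theta^\star(P,\rho)$ minimizes $F_P$ on $\Theta$, and $\lambda^\star(\rho)$ is the smallest optimal multiplier. The SDPO estimator $(\hat\theta_n,\hat\lambda_n)$ is defined in the same way from the empirical law $P_n$ of $n$ independent samples, with $\nu$ unchanged. The effective radius is $\bar\rho=\rho+\epsilon\,\mathbb E_P\log\mathbb E_\nu e^{-c/\epsilon}$.

**Assumption 2.1 (Cost and reference).** *The following hold.*

1. *We have $0\le c\le\bar c$, and each $c(\cdot,z)$ is $L$-Lipschitz, with $L\ge1$.*
2. *Under $\nu$, the vector $v(z)$ takes finitely many values $v_1,\dots,v_N$, with probabilities $\nu_j>0$. This set is closed under negation, and $\mathbb E_\nu[\Delta\psi\Delta\psi^\top]\succeq\lambda_0I$ with $\lambda_0>0$.*
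3. *We have $B\ge M/(\beta\sqrt{\lambda_0})$, where $M=\log2+\overline\lambda C_0$ and $C_0=\bar c+\log(1/\min_j\nu_j)$.*

Closure under negation holds whenever $\nu$ allows both labels for each comparison. The last condition makes the norm constraint inactive.

**Assumption 2.2 (Data dimension).** *For some $k,p_0>0$, the law $P$ belongs to the class $\mathcal P_k(p_0)$ defined by*
$$P(\mathsf B(x,r))\ge p_0r^k\qquad\text{for all }x\in\operatorname{supp}P,\ 0<r\le1,$$
*where $\mathsf B(x,r)$ is the closed ball.*

Constants $C$, including those hidden in $O(\cdot)$ and $\asymp$, may depend on $(v_j,\nu_j)_{j\le N},\beta,\bar c,L,\Lambda,k,p_0$. They never depend on $n,\epsilon,\rho$ or $P$.

All our lower bounds use one model, whose cost is the one used in the experiments of Anonymous (2027).

**Example 2.3 (Axis model).** Let $d\ge2$ and $\beta=1/2$. A prompt is a vector $u\in\mathbb R^d$ with $\|u\|\le2$, and its two responses have features $\pm u/2$. Thus $z=(u,y)$ and $\Delta\psi(z)=u$. Set
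$$\mathsf d(z,z')=\|u-u'\|+\mathbf 1\{y\ne y'\},\qquad c(z,z')=\|u-u'\|^2+\mathbf 1\{y\ne y'\}.$$
Let $\nu$ be uniform on the $N_0=4d+2$ atoms of $\{0,\pm2e_1,\dots,\pm2e_d\}\times\{0,1\}$. Take $B$ large enough for Assumption 2.1.

**Remark 2.4 (Non-degeneracy).** Assumptions 3.2 and 3.3 of Anonymous (2027) serve to keep the multiplier positive. As written, they fail at $\theta=\theta_{\rm ref}$, where the loss is constant, and we do not use them. In every hard instance below, the optimum has a multiplier interior to $\Lambda$. By convexity, the target is then unchanged if $\Lambda$ is replaced by $(0,\infty)$.

## 3 THEORETICAL PROPERTIES OF THE PROFILED OBJECTIVE

Group the reference measure by feature value, setting
$$c_j(x)=-\epsilon\log\int_{\{v(z)=v_j\}}e^{-c(x,z)/\epsilon}\,d\nu(z).$$
Each $c_j$ is $L$-Lipschitz with values in $[0,C_0]$. For $a\in\mathbb R^N$, define
$$g(a,x)=\epsilon\log\sum_je^{(a_j-c_j(x))/\epsilon},\qquad q_j(a,x)=e^{(a_j-c_j(x)-g(a,x))/\epsilon}.$$
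To a pair $(\theta,\lambda)$ we associate
$$m_j=v_j^\top\theta,\qquad a_j=\phi(m_j)/\lambda,\qquad w_j=Pq_j(a,\cdot).$$
Then $\mathcal L_P=\lambda\rho+\lambda Pg(a,\cdot)$, and the $w_j$ are the adversary's weights.

**Lemma 3.1 (Basic properties).** *Under Assumption 2.1, $\mathcal L_P$ is jointly convex, $\theta^\star$ is unique, and $\lambda^\star$ is nonincreasing in $\rho$. For each $\lambda\in\Lambda$, the function $\mathcal L_P(\cdot,\lambda)$ has a unique minimizer $\theta_\lambda(P)$ on $\mathbb R^d$. It lies in $\Theta$ and satisfies*
$$\max_j|m_j|\le M,\qquad \sum_jw_j\sigma(-m_j)v_j=0.\tag{2}$$

The next result shows that exponential decay in Theorem 3.8 of Anonymous (2027) is unavoidable.

**Proposition 3.2 (Exponentially small curvature).** *In the axis model, for each $k>0$ there are $p_0,\epsilon_0>0$, an interval of radii and one law $P\in\mathcal P_k(p_0)$ such that the following holds. For all $\epsilon\le\epsilon_0$ and all radii in the interval, every strong convexity modulus of $F_P$ is at most $Ce^{-1/(C\epsilon)}$. Moreover, $\lambda^\star$ is interior at these radii and $C$-Lipschitz on $\mathbb R$.*

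The minimizer is nevertheless stable under *relative* changes of the weights, however small the weights are.

**Lemma 3.3 (Stability without curvature).** *Under Assumption 2.1, let $\theta=\theta_\lambda(P)$ and $\theta'=\theta_{\lambda'}(P')$, with associated vectors $a$ and $a'$. Put*
$$\Gamma=\sup_{x\in\operatorname{supp}P'}|g(a',x)-g(a,x)|,\qquad \zeta=\epsilon\max_j\Big|\log\frac{P'q_j(a,\cdot)}{Pq_j(a,\cdot)}\Big|.$$
*Then $\|\theta'-\theta\|\le C(\Gamma+\zeta+|\lambda'-\lambda|)$.*

The lemmas are proved in Appendix A.1, and the proposition in Appendix A.3.

## 4 FINITE-SAMPLE STATISTICAL LIMITS

Define
$$h_\epsilon=\epsilon\log(e/\epsilon),\qquad r_{n,\epsilon}=\min\big\{n^{-1/(k+2)},\ (nh_\epsilon^k)^{-1/2}\big\}.$$

**Theorem 4.1 (Lower bound).** *Consider the axis model and any $k>0$. There are $p_0,\epsilon_0,K_0>0$ and an interval $I$ of positive length with the following property. For all $n\ge1$ and $\epsilon\le\epsilon_0$, there are $P_+,P_-\in\mathcal P_k(p_0)$ such that, for every $\rho\in I$ and every estimator $\tilde\theta$,*
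$$\frac12\sum_\pm\mathbb E_{P_\pm}\|\tilde\theta-\theta^\star(P_\pm,\rho)\|\ge r_{n,\epsilon}/C.$$
*For both laws, $\lambda^\star$ is $K_0$-Lipschitz on $\mathbb R$. For $\rho\in I$ it is interior, and $\bar\rho\ge1/C$. If $k=d$, the features also have a density between $1/C$ and $C$ on their support, and $\mathbb E_{P_\pm}[\Delta\psi\Delta\psi^\top]$ has smallest eigenvalue at least $1/C$.*

The upper bound involves the sensitivity of the multiplier to the radius. With $s_i=2^in^{-1/2}$, let
$$K_n(\rho)=\sum_{i\ge0}2^{-i-1}\,\frac{\lambda^\star(\rho-s_i)-\lambda^\star(\rho+s_i)}{2s_i}.$$
If $\lambda^\star$ is $K_0$-Lipschitz, then $K_n\le K_0$. For every $P$, monotonicity alone gives
$$\int_{\mathbb R}K_n(\rho)\,d\rho\le\overline\lambda-\underline\lambda.\tag{3}$$

**Theorem 4.2 (Upper bound).** *Under Assumptions 2.1 and 2.2, for all $n\ge1$, $\epsilon\in(0,1]$ and $\rho$,*
$$\mathbb E\|\hat\theta_n-\theta^\star\|\le C\,(1+K_n(\rho))\,r_{n,\epsilon}.\tag{4}$$
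*Let $\Sigma^\star=\sum_jw_jv_jv_j^\top$, evaluated at the population optimum. Under Assumption 2.1 alone,*
$$\mathbb E\|\hat\theta_n-\theta^\star\|_{\Sigma^\star}\le C\min\Big\{\sqrt{(1+K_n(\rho))/n},\ n^{-1/4}\Big\}.\tag{5}$$

The pair $P_\pm$ does not depend on $\rho$. The two theorems and (3) therefore give the following.

**Corollary 4.3 (Minimax rate).** *In the setting of Theorem 4.1, uniformly over $n\ge1$ and $\epsilon\le\epsilon_0$,*
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P_k(p_0)}\frac1{|I|}\int_I\mathbb E\|\tilde\theta(\rho)-\theta^\star(P,\rho)\|\,d\rho\ \asymp\ r_{n,\epsilon}.$$
*The same rate holds at each fixed $\rho\in I$ over the subclass with $K_0$-Lipschitz multiplier. SDPO attains both rates.*

**Remark 4.4 (The price of weaker coverage).** In either sense, a small error $\alpha$ requires $n\asymp\alpha^{-2}\max\{\alpha,h_\epsilon\}^{-k}$ samples. The best rate that is uniform in $\epsilon$ is $n^{-1/(k+2)}$, the rate of pointwise Lipschitz regression (Stone, 1980). For $k>2$ this is slower than $n^{-1/4}$. If coverage also holds under the worst-case law, then (5) controls the Euclidean error, with no power of $\epsilon$ and no dependence on $k$. The slowdown thus comes from assuming coverage only under the reference.

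The factor $K_n(\rho)$ cannot be deleted from (4).

**Theorem 4.5 (Exceptional radii).** *In the axis model with $d=2$, there are $\epsilon_0>0$ and an interval $I'$ of positive length with the following property. For each $\rho\in I'$ and $\epsilon\le\epsilon_0$, there are two laws such that every estimator has expected error at least $1/C$ under one of them whenever $n\le e^{1/(C\epsilon)}$. Both laws live on the same four points, each of mass at least $1/C$. Both have an interior optimal multiplier and $\bar\rho\ge1/C$.*

These laws lie in $\mathcal P_k(1/C)$ for every $k$. They are tuned to the given radius, so there is no conflict with (3). Theorem 4.2 is proved in Appendix A.2, and Theorems 4.1 and 4.5 in Appendix A.3.

## 5 CONCLUSION

Under our assumptions, and outside a small set of radii, the exponential factor in the SDPO error bound can be replaced by $(\epsilon\log(e/\epsilon))^{-k/2}$. No estimator improves on this order. At exceptional radii, exponentially many samples can be necessary.

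Our lower bounds apply to any larger model containing the axis model. The upper bound uses a fixed reference with finitely many feature values, and we have not optimized its dependence on that reference or on $\Lambda$. It does not cover continuous reference features or a reference resampled from the data.

## A ADDITIONAL THEORETICAL DETAILS

### A.1 Proofs of the structural lemmas

Let $T(a,x)=q(a,x)^\top a-g(a,x)=\sum_jq_j(c_j+\epsilon\log q_j)$. Then $|T|\le C$, and differentiation gives
$$\nabla_\theta\mathcal L_P=-\sum_jw_j\sigma(-m_j)v_j,\qquad \partial_\lambda\mathcal L_P=\rho-PT(a,\cdot).\tag{6}$$
Write $D_f(x',x)=f(x')-f(x)-\nabla f(x)^\top(x'-x)$ and $G(a)=Pg(a,\cdot)$. Substituting (6) and $\nabla G(a)=w$ gives the identity
$$D_{\mathcal L_P}\big((\theta',\lambda'),(\theta,\lambda)\big)=\lambda'D_G(a',a)+\sum_jw_jD_\phi(m_j',m_j).\tag{7}$$
We have $b^\top\nabla_a^2g\,b=\epsilon^{-1}\operatorname{Var}_q(b)$. Hence the second derivative of $\mathcal L_P$ in a direction $(\dot\theta,\dot\lambda)$ is
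$$\frac\lambda\epsilon P\operatorname{Var}_q(\dot a)+\sum_jw_j\phi''(m_j)(v_j^\top\dot\theta)^2,\tag{8}$$
where $\dot a$ is the induced derivative of $a$. Finally, $c_j$ and $g(a,\cdot)$ are $L$-Lipschitz, so
$$q_j(a,x')\le e^{2L\mathsf d(x,x')/\epsilon}q_j(a,x).\tag{9}$$

*Proof of Lemma 3.1.* All weights are positive and the $v_j$ span $\mathbb R^d$. So (7) is nonnegative, and it is positive when $\theta'\ne\theta$. This gives convexity and both uniqueness claims.

By sign symmetry,
$$\lambda g(a,x)\ge\max_j\phi(m_j)-\overline\lambda C_0\ge\max_j|m_j|-\overline\lambda C_0.$$
At $\theta=0$ the left side is at most $\log2$. Coverage gives $\max_j|m_j|\ge\beta\sqrt{\lambda_0}\|\theta\|$. Thus a minimizer exists, has $\max_j|m_j|\le M$, and lies in $\Theta$. Stationarity gives (2).

The multiplier minimizes $\lambda\rho+V_P(\lambda)$ on $\Lambda$, where $V_P(\lambda)=\min_\theta\mathcal L_P-\lambda\rho$ is convex and does not depend on $\rho$. It is therefore nonincreasing in $\rho$. □

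By (8) and the implicit function theorem, $\theta_\lambda$ and $V_P$ are smooth in $\lambda$. We write
$$R_P(\lambda)=-V_P'(\lambda)=PT(a,\cdot),$$
with $a$ evaluated at $(\theta_\lambda,\lambda)$. This pair is optimal at radius $R_P(\lambda)$.

*Proof of Lemma 3.3.* Put $b=a'-a$, $\Delta_j=m'_j-m_j$, $w'_j=P'q_j(a',\cdot)$ and $f=g(a',\cdot)-g(a,\cdot)$.

**Step 1: A large change of margin fixes a sign.** Since $q_j(a',x)=q_j(a,x)e^{(b_j-f(x))/\epsilon}$,
$$|\epsilon\log(w_j'/w_j)-b_j|\le\Gamma+\zeta.$$
Also $b_j=(\phi(m_j')-\phi(m_j))/\lambda'+O(|\lambda'-\lambda|)$, and $\phi'\le-\sigma(-M)$ on $[-M,M]$. Set $\Delta_0=C(\Gamma+\zeta+|\lambda'-\lambda|)$ with $C$ large. Then $\Delta_j>\Delta_0$ implies $w_j'<w_j$, and $\Delta_j<-\Delta_0$ implies $w_j'>w_j$.

Define $\chi_j=w_j\sigma(-m_j)-w_j'\sigma(-m_j')$. By (2) and the monotonicity of $\sigma$,
$$\sum_j\chi_jv_j=0,\qquad \chi_j\Delta_j>0\ \text{ whenever }|\Delta_j|>\Delta_0.$$

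**Step 2: Passing to a circuit.** A circuit is a nonzero vector $\gamma$ of minimal support with $\sum_j\gamma_jv_j=0$. There are finitely many up to scaling, so
$$\kappa=\max_\gamma\frac{\|\gamma\|_1}{\min_{j:\gamma_j\ne0}|\gamma_j|}<\infty.$$
Every linear dependency $\chi$ is a sum of circuits $\gamma$ such that $\gamma_i\chi_i>0$ whenever $\gamma_i\ne0$ (Rockafellar, 1969; Ekbatani et al., 2021, Lemma 2.1).

Suppose $|\Delta_j|>\Delta_0$, and choose such a circuit with $\gamma_j\ne0$. Every index with $|\Delta_i|>\Delta_0$ has $\gamma_i\Delta_i\ge0$. Therefore
$$0=\sum_i\gamma_i\Delta_i\ge|\gamma_j||\Delta_j|-\Delta_0\|\gamma\|_1.$$
It follows that $\beta\sqrt{\lambda_0}\|\theta'-\theta\|\le\max_j|\Delta_j|\le\kappa\Delta_0$. □

### A.2 Proof of the upper bound

*Proof of Theorem 4.2.* Let $(\theta',\lambda')=(\hat\theta_n,\hat\lambda_n)$ be the empirical solution at radius $\rho$.

**Step 1: An energy inequality.** Let $(\theta,\lambda)$ be the population solution at a possibly different, deterministic radius $\rho'$. Use the notation of the preceding proof with $P'=P_n$. Put $\tilde w_j=P_nq_j(a,\cdot)$ and
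$$\eta_j=|\sqrt{w_j}-\sqrt{\tilde w_j}|,\qquad \eta(\rho')^2=\sum_j\eta_j^2,\qquad \xi(\rho')=|(P_n-P)T(a,\cdot)|.$$
Since $\eta_j^2\le(\tilde w_j-w_j)^2/w_j$ and $0\le q_j\le1$,
$$\mathbb E\eta^2\le N/n,\qquad \mathbb E\xi^2\le C/n.\tag{10}$$
Define
$$\mathcal E=(w'-\tilde w)^\top b+\sum_j(\tilde w_j+w_j')\Delta_j^2.$$
Both terms are nonnegative.

Add (7) for $P_n$ to the same identity with the two points exchanged, and use $\phi''\ge1/C$ on $[-M,M]$. Then apply the first-order optimality inequalities of both solutions, together with (6). This gives
$$\mathcal E/C\le\sum_j|w_j-\tilde w_j||\Delta_j|+(\rho'-\rho)(\lambda'-\lambda)+\xi|\lambda'-\lambda|.$$
We have $|w_j-\tilde w_j|\le2\eta_j\sqrt{\tilde w_j}+\eta_j^2$ and $|\Delta_j|\le2M$. The sum is thus at most $2\eta\sqrt{\mathcal E}+2M\eta^2$. Young's inequality yields
$$\mathcal E/C+(\rho-\rho')(\lambda'-\lambda)\le C\eta(\rho')^2+\xi(\rho')|\lambda'-\lambda|.\tag{11}$$

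**Step 2: The multiplier.** Let $i^*$ be the first $i\ge0$ with $\xi(\rho-s_i)\le s_i/2$. It is finite because $\xi$ is bounded. Chebyshev's inequality at index $i-1$ gives $\Pr(i^*=i)\le C4^{-i}$.

Inequality (11) holds for every $\rho'=\rho-s_i$. Using it at $i=i^*$ gives
$$(\hat\lambda_n-\lambda^\star(\rho))_+\le\lambda^\star(\rho-s_{i^*})-\lambda^\star(\rho)+C\sum_{i\ge0}\frac{\eta(\rho-s_i)^2}{s_i}.$$
The radii $\rho+s_i$ control the negative part in the same way. Since $4^{-i}=n^{-1/2}2^{-i}/s_i$, taking expectations gives
$$\mathbb E|\hat\lambda_n-\lambda^\star(\rho)|\le C(1+K_n(\rho))n^{-1/2}.\tag{12}$$

From now on take $\rho'=\rho$, and set $t=\eta+\xi+|\lambda'-\lambda|$. Then
$$\mathcal E\le Ct^2,\qquad \mathbb Et\le C(1+K_n(\rho))n^{-1/2}.\tag{13}$$
Moreover, $w_j\le2\tilde w_j+2\eta_j^2$ and (11) give $\|\theta'-\theta\|_{\Sigma^\star}^2\le C(\eta^2+\xi|\lambda'-\lambda|)$. Bound (5) follows from Cauchy–Schwarz, (10), (12) and $|\lambda'-\lambda|\le\overline\lambda$.

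**Step 3: Regularity of the sample.** Both estimator and target have norm at most $C$, so we may assume that $n$ exceeds a constant. Put $r_0=n^{-1/(k+1)}$. Choose a maximal subset of $\operatorname{supp}P$ with pairwise distances greater than $r_0/2$. Its Voronoi cells partition the support. Each has diameter at most $r_0$ and mass at least $p_0(r_0/4)^k$.

Let $\mathcal G$ be the event that $P(A)/2\le P_n(A)\le2P(A)$ for every cell $A$. Chernoff's inequality gives
$$\Pr(\mathcal G^c)\le Cn\exp(-n^{1/(k+1)}/C)\le Cn^{-1/2}.$$
For $r\ge2r_0$, the ball $\mathsf B(x,r)$ contains every cell that meets $\mathsf B(x,r/2)$. On $\mathcal G$ we therefore have
$$P_n(\mathsf B(x,r))\ge r^k/C\qquad(x\in\operatorname{supp}P,\ 2r_0\le r\le1).\tag{14}$$
Applying (9) within each cell also gives
$$|\log(\tilde w_j/w_j)|\le\log2+2Lr_0/\epsilon.\tag{15}$$

**Step 4: Two bounds on $\Gamma$.** Work on $\mathcal G$. Convexity gives $q(a,x)^\top b\le f(x)\le q(a',x)^\top b$. Since $|b_j|\le C(|\Delta_j|+|\lambda'-\lambda|)$,
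$$P_nf^2\le\sum_j(\tilde w_j+w_j')b_j^2\le Ct^2.$$
Every ball in (14) therefore contains a point $x'$ with $|f(x')|\le Ctr^{-k/2}$. As $f$ is $2L$-Lipschitz,
$$\Gamma\le C(r+tr^{-k/2})\qquad(2r_0\le r\le1).\tag{16}$$

When $\epsilon\ge2r_0$ we can do better. Define $U(x)=\int_0^1\operatorname{Var}_{q(a+sb,x)}(b)\,ds$. Then
$$P_nU=\epsilon(w'-\tilde w)^\top b\le C\epsilon t^2.$$
Variance is the least mean squared deviation from a constant. Hence (9) gives $U(x)\le e^{2L}U(x')$ whenever $\mathsf d(x,x')\le\epsilon$. By (14), $U\le C\epsilon^{1-k}t^2$ on $\operatorname{supp}P$.

Since $f(x)=\int_0^1q(a+sb,x)^\top b\,ds$, Jensen's inequality and (9) give
$$|f(x')-f(x)|^2\le\int_0^1\sum_jq_j(a+sb,x')\big(b_j-q(a+sb,x)^\top b\big)^2ds\le e^{2L\mathsf d(x,x')/\epsilon}U(x).$$
Take $r=\epsilon(1+\log(1/\epsilon)/(4L))$, which lies in $[\epsilon,1]$ and is at least $h_\epsilon/(4L)$. For this radius $e^{2Lr/\epsilon}=e^{2L}\epsilon^{-1/2}$. Choosing $x'\in\mathsf B(x,r)$ as above, we obtain
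$$\Gamma\le Ct\big(h_\epsilon^{-k/2}+\epsilon^{1/4-k/2}\big)\le Ct\,h_\epsilon^{-k/2}.\tag{17}$$

**Step 5: The two regimes.** Suppose first that $h_\epsilon\le r:=n^{-1/(k+2)}$, so that $r_{n,\epsilon}=r$. For large $n$ we have $r\ge2r_0$. On $\mathcal G$, (15) gives $\zeta\le Cr$. Since $n^{-1/2}r^{-k/2}=r$, (13) and (16) give $\mathbb E[\Gamma\mathbf 1_{\mathcal G}]\le C(1+K_n)r$.

Suppose next that $h_\epsilon>n^{-1/(k+2)}$, so that $r_{n,\epsilon}=(nh_\epsilon^k)^{-1/2}$. Then $\epsilon\ge n^{-1/(k+3/2)}/C\ge2r_0$ for large $n$. Thus (13) and (17) give $\mathbb E[\Gamma\mathbf 1_{\mathcal G}]\le C(1+K_n)r_{n,\epsilon}$.

In this regime we bound $\zeta$ by a variance. By (9) and Assumption 2.2, $q_j(a,x)\le C\epsilon^{-k}w_j$ on the support. Hence $\operatorname{Var}(\tilde w_j/w_j)\le C/(n\epsilon^k)$. On $\mathcal G$ these ratios are bounded below by (15), so
$$\mathbb E[\zeta\mathbf 1_{\mathcal G}]\le C\epsilon(n\epsilon^k)^{-1/2}\le Cr_{n,\epsilon}.$$

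In both regimes, apply Lemma 3.3 and (12). The event $\mathcal G^c$ contributes at most $Cn^{-1/2}\le Cr_{n,\epsilon}$. This proves (4). □

### A.3 Proofs of the lower bounds

We use Le Cam's two-point inequality. If laws $P^1,P^2$ have targets $\theta^1,\theta^2$, then every estimator satisfies
$$\tfrac12\sum_{i=1}^2\mathbb E_{P^i}\|\tilde\theta-\theta^i\|\ge\tfrac12\|\theta^1-\theta^2\|\Big(1-\mathrm{TV}\big((P^1)^{\otimes n},(P^2)^{\otimes n}\big)\Big).\tag{18}$$

In the axis model the feature values are $0$ and $\pm e_i$. Write $q_i^\pm$ and $w_i^\pm$ for the weights of $\pm e_i$. At $\theta=\theta_\lambda$, equation (2) reads
$$w_i^+=e^{\theta_i}w_i^-.\tag{19}$$
Flipping an atom's label exchanges these two classes and changes its cost by at most one. Also $\phi(-m)-\phi(m)=m$. Hence $|\epsilon\log(w_i^-/w_i^+)-\theta_i/\lambda|\le1$, and (19) gives
$$|\theta_{\lambda,i}|\le\lambda.\tag{20}$$

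At a data point $x=(u,y)$, the Gibbs law $Q_x$ gives the atom $(u',y')$ probability proportional to $e^{S/\epsilon}$. Here the *score* is
$$S(u',y')=\frac{\ell((u',y');\theta)-\log2}{\lambda}+2u^\top u'-\|u'\|^2-\mathbf 1\{y\ne y'\}.\tag{21}$$
The first term vanishes at $u'=0$. On the class $\pm e_i$ we call it $\alpha_i^\pm$, and $|\alpha_i^\pm|\le|\theta_i|/\lambda$. We also have
$$T(a,x)=\mathbb E_{Q_x}c(x,\cdot)+\epsilon\,\mathrm{KL}(Q_x\|\nu),\qquad \bar\rho=\rho-\mathbb E_P\min_{z\in\operatorname{supp}\nu}c(x,z)+O(\epsilon).\tag{22}$$

*Proof of Theorem 4.1.*

**Step 1: Construction.** Choose $h_0>0$ small in terms of $d,k,\Lambda$. In particular, require $h_0\le1/20$, $h_0^k\le1/4$ and $\underline\lambda h_0\le1$. Then choose $\epsilon_0$ small, with $(k+2)h_{\epsilon_0}\le h_0$. Set
$$h=\max\{h_0n^{-1/(k+2)},(k+2)h_\epsilon\},\qquad \delta=\min\Big\{\frac{\underline\lambda h}{10},\frac1{4\sqrt{nh^k}}\Big\},\qquad \tau=N_0e^{-3h/\epsilon}.$$
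Then $\epsilon\le h\le h_0$, $\delta\ge r_{n,\epsilon}/C$ and $\tau\le N_0\epsilon^2h^k$.

Let $W$ be uniform on the unit ball if $k=d$, and let $W=e_1$ otherwise. Define $P_\pm$ as the following mixture, with $W$ independent of $y$.

| Component | Mass | $\Pr(y=1)$ | Feature $u$ |
|---|---|---|---|
| Anchor | $1/2$ | $1/2$ | $(2y-1)\frac{15}8e_2+W/8$ |
| Bulk | $1/2-h^k$ | $1/2$ | $(\frac78-h)e_1+W/8$ |
| Island | $h^k$ | $(1\pm\delta)/2$ | $(1+2h)e_1+hW$ |

We check Assumption 2.2. A Euclidean ball of radius $r$, centered in a ball of radius $R$, captures a fraction at least $\min\{1,r/(2R)\}^d$ of it. For either choice of $W$, the mass bound therefore holds at anchor and bulk points. At an island point and for $r\le8h$, the ball has mass at least $(r/8)^k/4$. For $r>8h$, it contains the ball of radius $r/2$ about the bulk point $((1-h)e_1,y)$. Thus $P_\pm\in\mathcal P_k(p_0)$ for a constant $p_0$.

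When $k=d$, each component has constant density of order one, and the anchor alone supplies the covariance bound.

**Step 2: Symmetry.** For $i\ge3$, reflection of $u_i$ preserves $P_\pm$, $\nu$ and $c$. Uniqueness gives $\theta_{\lambda,i}=0$.

Let $J$ negate $u_2$ and flip $y$. It preserves $\nu$ and $c$, exchanges $P_+$ with $P_-$, and negates every coordinate of $v$ except the second. The two laws therefore have the same multiplier, and
$$\theta_1^\star(P_-,\rho)=-\theta_1^\star(P_+,\rho).\tag{23}$$

**Step 3: Where the mass goes.** Fix $\lambda\in\Lambda$ and work under $P_+$. Consider $\theta=(s,\theta_{\lambda,2},0,\dots,0)$ with $0\le s\le\underline\lambda h$. Then $|\alpha_1^\pm|\le h$, and the other $|\alpha_i^\pm|$ are at most one by (20). Formula (21) gives the following.

- On the bulk, $0<u_1\le1-h$ and $|u_i|\le1/8$ for $i\ge2$. The atom $(0,y)$ has score zero, and all others have score at most $-3h$.
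- On the island, $1+h\le u_1\le1+3h$. The atom $(2e_1,y)$ has score at least $3h$, and all others have score at most zero.
- On the anchor, let $u_y=2(2y-1)e_2$. The atom $(u_y,y)$ has score at least two, and atoms at other locations have score at most zero.

In each case, the named atom (for the anchor, the named location) receives probability at least $1-\tau$. For small $\epsilon_0$, it follows that
$$h^k/2\le w_1^++w_1^-\le2h^k,\qquad q_1^\pm(1-q_1^\pm)\le\tau\ \text{ on the support}.\tag{24}$$

**Step 4: Separation.** Let $H(s)=w_1^+-w_1^-$. We have $\partial_sq_j=\epsilon^{-1}q_j\sum_iq_i(\dot a_j-\dot a_i)$. Here $\dot a$ is negative on $e_1$, positive on $-e_1$, zero elsewhere, and bounded in magnitude by $1/\underline\lambda$. By (24), for small $\epsilon_0$,
$$0\ge H'(s)\ge-\frac{4\tau}{\epsilon\underline\lambda}\ge-h^k.$$
If the island labels were fair, the symmetry $J$ would give $H(0)=0$. The bias moves island mass $h^k\delta/2$ from label zero to label one. Step 3 therefore gives
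$$h^k\delta/2\le(1-2\tau)h^k\delta\le H(0)\le h^k\delta.$$
By (6),
$$2\,\partial_{\theta_1}\mathcal L_{P_+}=(w_1^++w_1^-)\tanh(s/2)-H(s).$$
This is negative at $s=0$. At $s=\underline\lambda h$ it is at least $h^k(\underline\lambda h/8-\delta)>0$. By convexity, $s=\theta_{\lambda,1}$ lies between these points. There $h^k(\delta/2-s)\le H(s)\le h^ks$, so
$$\delta/4\le\theta_{\lambda,1}\le\underline\lambda h\qquad\text{for every }\lambda\in\Lambda.\tag{25}$$

By (23), the two targets are at least $\delta/2$ apart at every radius. Meanwhile
$$n\,\mathrm{KL}(P_+\|P_-)=nh^k\delta\log\frac{1+\delta}{1-\delta}\le4nh^k\delta^2\le\frac14.$$
Pinsker's inequality and (18) give the claimed risk bound.

**Step 5: The multiplier is interior.** By (25), Step 3 applies at $\theta=\theta_\lambda$. At every anchor point, the atoms $(u_y,y)$ and $(u_y,1-y)$ have feature values $e_2$ and $-e_2$. Their probabilities have ratio $1:e^\vartheta$, where $\vartheta=(\theta_2/\lambda-1)/\epsilon$. Hence $w_2^\pm=\frac12\sigma(\mp\vartheta)+O(\tau)$, and (19) gives
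$$\sigma(\vartheta)=\sigma(-\theta_2)+O(\tau).$$
Since $|\theta_2|\le\overline\lambda$, we conclude that $\vartheta=O(1)$ and $\theta_2=\lambda+O(\epsilon)$. Now (22) yields, uniformly on $\Lambda$,
$$R_{P_+}(\lambda)=\rho_0+\tfrac12\sigma(-\lambda)+O(h+h^k),\qquad \rho_0=\frac{\mathbb E\|W-e_2\|^2+\mathbb E\|W+7e_1\|^2}{128}.$$
Let $I$ be the middle third of $\rho_0+\frac12[\sigma(-\overline\lambda),\sigma(-\underline\lambda)]$. For small $h_0$ and $\rho\in I$, we have $R_{P_+}(\overline\lambda)<\rho<R_{P_+}(\underline\lambda)$, so the multiplier is interior. Also $\bar\rho=\rho-\rho_0+O(h+h^k)\ge1/C$.

**Step 6: The multiplier is Lipschitz.** The derivative $V_{P_+}''(\lambda)$ equals (8) in the direction $(d\theta_\lambda/d\lambda,1)$. On the anchor both $q_2^\pm$ are at least $1/C$, and the corresponding entries of $a$ differ by $\theta_2/\lambda$. Thus
$$CV_{P_+}''(\lambda)\ge(\dot\theta_2-\theta_2/\lambda)^2+\dot\theta_2^2\ge\tfrac12(\theta_2/\lambda)^2\ge\tfrac18.$$
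So $V_{P_+}$ is uniformly strongly convex on $\Lambda$, and $\lambda^\star$ is $K_0$-Lipschitz for a constant $K_0$. □

*Proof of Proposition 3.2.* In the preceding construction, fix $h=h_0$, remove the island, and give the bulk mass $1/2$. The resulting law $P$ lies in $\mathcal P_k(p_0)$ and does not depend on $\epsilon$. It is invariant under $J$, so $\theta_{\lambda,1}=0$. Steps 3, 5 and 6 therefore apply, and $w_1^++w_1^-\le N_0e^{-3h_0/\epsilon}$. By (8),
$$\partial^2_{\theta_1}\mathcal L_P(\theta^\star,\lambda^\star)\le C\epsilon^{-1}e^{-3h_0/\epsilon}.$$
We have $F_P(\theta^\star+se_1)\le\mathcal L_P(\theta^\star+se_1,\lambda^\star)$, with equality at their common minimizer $s=0$. Letting $s\to0$ bounds every strong convexity modulus by this second derivative. □

*Proof of Theorem 4.5.*

**Step 1: Construction.** Let $p=\sigma(\underline\lambda/3)$ and $\mu=\underline\lambda/(64\overline\lambda)$. For $\omega\in[1/8,3/8]$, define $P^\omega$ by the first two columns below.

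| Data point | Mass | Highest-scoring atom | Its cost |
|---|---|---|---|
| $(2e_2,1)$ | $p/2$ | $(2e_2,1)$ | $0$ |
| $((1-\mu)e_2,0)$ | $(1-p)/2$ | $(2e_2,0)$ | $(1+\mu)^2$ |
| $(e_1/2,1)$ | $\omega$ | $(0,1)$ | $1/4$ |
| $(0,1)$ | $1/2-\omega$ | $(0,1)$ | $0$ |

Suppose $|\theta_1|\le\lambda$ and $\theta_2\in[\underline\lambda/4,\underline\lambda/2]$. Then $\alpha_2^+\in[-1/4,0]$ and $\alpha_2^-\in[8\mu,1/2]$. By (21), each listed atom has nonnegative score and beats all others by at least $4\mu$. Consequently
$$\partial_{\theta_2}\mathcal L_{P^\omega}=\tfrac12(\sigma(\theta_2)-p)+O(e^{-4\mu/\epsilon}).$$
For small $\epsilon$, this changes sign on the stated interval. Fix $\theta_1=\theta_{\lambda,1}$, which is allowed by (20). Convexity then shows that $\theta_{\lambda,2}$ lies in the interval, for all $\lambda\in\Lambda$ and all $\omega$.

**Step 2: The spent budget barely depends on $\lambda$.** Put $\rho_1=(1-p)(1+\mu)^2/2$. Each $Q_x$ is within $O(e^{-4\mu/\epsilon})$ of a point mass, so (22) gives
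$$R_{P^\omega}(\lambda)=\rho_1+\omega/4+\epsilon\log N_0+O(e^{-2\mu/\epsilon}).\tag{26}$$

**Step 3: The policy does depend on $\lambda$.** At the third data point, the best scores in the classes $e_1$ and $-e_1$ are $\alpha_1^+-2$ and $\alpha_1^--3$, while the overall best score is zero. At the other data points, these classes score at most $\alpha_1^\pm-4$. Hence
$$w_1^+\asymp e^{(\alpha_1^+-2)/\epsilon},\qquad w_1^-\asymp e^{(\alpha_1^--3)/\epsilon}.$$
Since $\alpha_1^--\alpha_1^+=\theta_1/\lambda$, equation (19) gives $\theta_1=(1-\theta_1/\lambda)/\epsilon+O(1)$. Thus $\theta_{\lambda,1}=\lambda+O(\epsilon)$.

**Step 4: Two indistinguishable laws.** Let $I'=\rho_1+[3/64,5/64]$, and let $\lambda_1<\lambda_2$ trisect $\Lambda$. Fix $\rho\in I'$. Minimizers are unique and bounded, so $R_{P^\omega}(\lambda)$ is continuous in $\omega$. For small $\epsilon$, (26) and the intermediate value theorem give $\omega_1,\omega_2$ with
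$$R_{P^{\omega_i}}(\lambda_i)=\rho,\qquad |\omega_1-\omega_2|\le Ce^{-2\mu/\epsilon}.$$
The interior multiplier $\lambda_i$ is optimal for $P^{\omega_i}$. By Step 3, the two targets are at least $(\lambda_2-\lambda_1)/2$ apart.

For $n\le e^{\mu/\epsilon}$ and small $\epsilon$, the two sample laws are within total variation $n|\omega_1-\omega_2|\le1/2$. Inequality (18) gives the risk bound. Finally, (22) and (26) give $\bar\rho=2\mu(1-p)+O(\epsilon)\ge1/C$. □
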